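# Laplacian Growth for Random Matrix Theory

Claude

*Autonomous unpublished manuscript*

## The quartic model on a frozen relational background

**Abstract.** The relational background field method of Lahoche and Ousmane Samary leads to a Hermitian matrix with mass $m$ and quartic coupling $u$, whose momenta follow a frozen distribution $\rho$. We ask which field a given background produces, and how the answer changes when modes are added shell by shell. For every $u>0$, every real $m$ and every compactly supported $\rho$, we prove that the large-$N$ limit exists and is encoded in a plane domain. This domain is obtained by injecting fluid with distribution $\pi u\rho$ into a Hele-Shaw cell already filled on a half-plane. Its height gives the eigenvalue density, and its interior exponential transform is the propagator. With a sharp cut-off on rows and columns, the planar renormalization group flow is exactly Laplacian growth. The spectral gap at the origin closes when the drop first touches the half-plane. If the drop is connected and covers the support of $\rho$, this is a third-order transition from two cuts to one, with an amplitude fixed by the curvature at the point of contact.

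## 1. Introduction, motivation and related works

**General background.** A $U(N)$-invariant matrix model does not distinguish slow modes from fast ones. Lahoche and Ousmane Samary [1] create such a distinction by a partial Hubbard–Stratonovich transformation. The spectrum of the intermediate field freezes at large $N$ and supplies generalized momenta $p_1,\dots,p_N$. Conditionally on this field, the Hermitian matrix $M$ has the law

$$
\frac1{Z_N}\exp\Big(-N\operatorname{Tr}\big(E_NM^2+\tfrac u4M^4\big)\Big)\,dM,\qquad E_N=\operatorname{diag}\big(p_i+\tfrac m2\big).\tag{1}
$$

They study its renormalization group (RG) flow by vertex expansions near the infrared edge of the background.

**The question.** In this construction the distribution $\rho$ of the momenta is itself a variable, and an RG step adds a thin shell to it. One may therefore ask for the exact response of the field to its background. Is there an object that determines the planar theory and is updated by a closed rule when a shell is added?

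For $u>0$ we show that there is. It is a domain in the complex momentum plane, and each mode acts on it as a source of incompressible fluid of area $\pi u/N$.

**Related works.** The law (1) is also known as the quartic Kontsevich model. The closest results are the following.

1. Using the Ward identity of [2], Grosse and Wulkenhaar [3] obtained a closed equation for the planar propagator. Grosse, Hock and Wulkenhaar [4] solved it in terms of an implicitly defined function, conformal on a half-plane; see also [5, 6]. Their general theorem assumes $E_N>0$ and a coupling near zero. Their function reappears in Section 5 as the Riemann map of our domain.
2. Prekrat and Tekel [7] treated all masses and all $u>0$ for an equidistant spectrum, where the angular integral factorizes. They found the eigenvalue density and the transition line, and deduced from a sum rule that the transition is of third order.

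We treat the convergent integral (1) for an arbitrary bounded spectrum, with no positivity of $E_N$, no smallness of $u$ and no ansatz on the cuts.

Laplacian growth is well known to govern *normal* random matrices, whose eigenvalues fill a domain [8, 9]. The associated Toda hierarchy also appears in the angular integral [10]. Here the eigenvalues are real, and we know of no earlier identification of (1) with a free boundary problem. The weak formulation of Hele-Shaw flow that we use is classical [11, 12]. The interior exponential transform, and its relation to the Schwarz function, are due to Gustafsson and Putinar [13]; Section 4.4 adapts their argument.

**Outline.** Section 2 defines the domain and states the main theorem and the exact flow. Section 3 derives two consequences of the Ward identities, from which Section 4 proves the theorem. Section 5 determines the phase structure. Appendix A contains the finite-$N$ estimates.

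## 2. Frozen background and Laplacian growth

Throughout, $u>0$ and $m\in\mathbb R$. The $p_i$ are real, deterministic and uniformly bounded, and their empirical distribution tends to $\rho$. We write $z=x+iy$, and $W_\rho(z)=\int\rho(dp)/(z-p)$ for a Stieltjes transform.

### 2.1 Droplets

> **Definition.** Let $V\subset\mathbb C$ be closed, and let $\kappa$ be a finite positive measure with compact support in $\mathbb R$. A measurable set $D\subset V$ is a *droplet* of $\kappa$ in $V$ if there is a locally integrable $U\ge0$, tending to $0$ at infinity, with
> $$\Delta U=1_D-\kappa,\qquad U=0\ \text{ a.e. on }V\setminus D .$$
> The *fluid domain* is $\Omega=\{U>0\}\cup(\mathbb C\setminus V)$.

We take the version of $U$ that is the sum of a superharmonic and a $C^1$ function, so $\Omega$ is open. This is the weak formulation of Hele-Shaw flow: $V$ is initially empty, $\kappa$ is the injected fluid, and $D$ is the newly occupied region. For example, the droplet of $\pi u\delta_0$ in $\mathbb C$ is the disc of radius $\sqrt u$.

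**Lemma 1.** *(a) If $U'\ge0$ and $\Delta U'\le1_V-\kappa$, then $U\le U'$. Hence $U$ is unique, and it increases when $\kappa$ increases or $V$ decreases.*

*(b) $D=\Omega\cap V$ up to a null set.*

*(c) If $\kappa([p-\ell,p+\ell])>3\pi\ell^2$ for some $\ell>0$, then $U(p)>0$. In particular $\kappa$ is carried by $\Omega$.*

*Proof.* (a) Kato's inequality [14, Ch. 6] states that $\Delta v\ge f$, with $v,f\in L^1_{\rm loc}$, implies $\Delta v_+\ge1_{\{v>0\}}f$. Take $v=U-U'$ and $f=-1_{V\setminus D}$. Then $v_+$ is subharmonic and tends to $0$ at infinity, so it vanishes.

(b) Off the real axis $U\in W^{2,2}_{\rm loc}$, so $\Delta U=0$ a.e. on $\{U=0\}$.

(c) If $U(p)=0$, Jensen's formula on the circle of radius $2\ell$ gives $0\le\ell^2-\frac{\ln2}{2\pi}\kappa([p-\ell,p+\ell])$. The zeros of $U$ in $\operatorname{supp}\kappa$ are therefore covered by $O(1/\ell)$ intervals of mass $O(\ell^2)$. ∎

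### 2.2 The planar solution

> **Theorem 1.** Let $u>0$, $m\in\mathbb R$, and let $\rho$ be any compactly supported probability measure.
>
> (i) The measure $\pi u\rho$ has a droplet in $\{x\le-m/2\}$. Its fluid domain has the form $\Omega=\{|y|<g(x)\}$, with $0\le g\le\infty$, and lies in some half-plane $\{x>c\}$.
>
> (ii) Almost surely, the normalized trace of every word in $E_N$ and $M$ has a deterministic limit. The limiting eigenvalue density of $M$ is
> $$\boxed{\mu(t)=\frac{|t|}{\pi}\,g\Big(-\frac{m+ut^2}{2}\Big).}\tag{2}$$
>
> (iii) For continuous $f$, almost surely $\frac1N\sum_{i,j}f(p_i,p_j)|M_{ij}|^2\to\iint fG\,d\rho\,d\rho$, where $G$ is the holomorphic function on $\Omega\times\Omega$ given by
> $$\boxed{G(z,w)=\frac1{z+w-2c}\exp\left(\frac1\pi\int_{\{\operatorname{Re}\zeta>c\}\setminus\Omega}\frac{d^2\zeta}{(\zeta-z)(\bar\zeta-w)}\right).}\tag{3}$$

The strip integral computed in Section 4.4 shows that (3) does not depend on $c$. For the bare half-plane it gives the free propagator $1/(z+w+m)$.

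### 2.3 The exact flow

Define the theory at scale $k$ by restricting the weight (1) to matrices whose rows and columns with $p_i<k$ vanish. This cut-off differs from the regulator of [1], which acts only when both indices lie below $k$. We consider scales with $\rho(\{k\})=0$ and $\rho([k,\infty))>0$.

> **Corollary.** The planar propagator $G_k$ at scale $k$ is given by (3) for the fluid domain $\Omega_k$ of $\pi u\rho|_{[k,\infty)}$. For $k'<k$, the set $\Omega_{k'}\setminus\Omega_k$ is the droplet of the shell $\pi u\rho|_{[k',k)}$ in $\mathbb C\setminus\Omega_k$, and on $\Omega_k\times\Omega_k$
> $$G_{k'}(z,w)=G_k(z,w)\exp\left(-\frac1\pi\int_{\Omega_{k'}\setminus\Omega_k}\frac{d^2\zeta}{(\zeta-z)(\bar\zeta-w)}\right).$$

*Proof.* If $N'$ modes remain, put $M=\sqrt{N'/N}\,M'$. Then $M'$ has the law (1) in size $N'$ with coupling $uN'/N$, and $N|M_{ij}|^2=N'|M'_{ij}|^2$. Theorem 1 gives the first claim. By Lemma 1, $U_{k'}-U_k\ge0$. This difference has the required Laplacian and vanishes outside $\Omega_{k'}$, which gives the second claim. The last follows from (3). ∎

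The flow thus closes on domains. It is Laplacian growth driven by a source that moves from the ultraviolet to the infrared along the real axis.

## 3. Ward identities

In Sections 3 and 4 we translate $\rho$ so that $m=0$.

### 3.1 Limit states

The following lemma is proved in Appendix A.

**Lemma 2.** *Almost surely, every subsequence of $(E_N,M)$ has a further subsequence converging in moments to bounded self-adjoint elements $E,M$ of a von Neumann algebra with trace $\tau$. The law of $E$ is $\rho$, the law $\mu$ of $M$ is even, and for every word $P$*

$$
\tau(\xi P)=\sum_{P=P_1MP_2}\tau(P_1)\tau(P_2),\qquad \xi:=EM+ME+uM^3.\tag{4}
$$

Fix such a limit. Equation (4) extends to resolvents by power series and analytic continuation.

Taking $P=(z-M)^{-1}$ gives $W_\mu(z)^2=\tau(\xi(z-M)^{-1})$. Its imaginary part yields $|\operatorname{Re}W_\mu|\le\|\xi\|/2$. Since $W_\mu=O(1/z)$, the real part is bounded in $L^2$ on horizontal lines. The imaginary part has the same $L^2$ norm, so $\mu$ has a density.

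Set $X=-\frac u2M^2$ and let $\nu$ be its density. Define

$$
\gamma(x)=\tfrac{\pi u}2\,\nu(x),\qquad\text{so that}\qquad \mu(t)=\tfrac{|t|}\pi\,\gamma(-ut^2/2).
$$

Let $h(X)$ be the conditional expectation of $E$ given $X$. As $\mu$ is even, the choice $P=M(s-X)^{-1}$ gives

$$
s\,W_\nu(s)^2=\frac4u\int\frac{x\,(x-h(x))}{s-x}\,\nu(dx).\tag{5}
$$

Taking imaginary parts at $s=x+i0$, we obtain

$$
h(x)=x-\frac u2\,\mathrm{p.v.}\!\int\frac{\nu(dx')}{x-x'}\qquad\nu\text{-a.e.}\tag{6}
$$

Now let $Z=\psi_0f_1\psi_1\cdots f_n\psi_n$, where the $\psi_j$ are polynomials in $M$ and the $f_j$ are polynomials in $E$. Write $Z=Z_j'\psi_jZ_j''$ and apply (4) to $ZM-MZ$. We have $[M,\xi]=[M^2,E]$, and the sum telescopes within each power of $M$. The result is the Ward identity

$$
\tau([X,E]Z)=\frac u2\sum_j\Big(\tau(Z_j'\psi_j)\tau(Z_j'')-\tau(Z_j')\tau(\psi_jZ_j'')\Big).\tag{7}
$$

In each function separately, both sides are integrals against finite measures. Hence (7) holds for bounded Borel functions.

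### 3.2 The diagonal term

Let $\phi_f(M)$ be the conditional expectation of $f(E)$ given $M$, computed with a regular conditional law. Left and right multiplication by $M$ commute on $L^2(\tau)$, so there is a finite complex measure $\lambda_f$ with

$$
\iint\psi(t)\tilde\psi(t')\,d\lambda_f=\tau\big(\psi(M)\,E\,\tilde\psi(M)f(E)\big).
$$

Put $x=-ut^2/2$ and $x'=-ut'^2/2$. Identity (7) with $Z=\tilde\psi f\psi$ reads

$$
(x-x')\,\lambda_f=\tfrac u2\big(\phi_f(t)-\phi_f(t')\big)\,\mu\otimes\mu .\tag{8}
$$

This leaves $\lambda_f$ undetermined on $\{x=x'\}$. Positivity supplies the missing information.

**Lemma 3.** *Let $I$ run over the dyadic intervals of length $\delta$, and let $e_I=1_I(X)$. Then $\sum_Ie_IEe_I\to h(X)$ in $L^2(\tau)$ as $\delta\to0$.*

*Proof.* Put $I'=I+2\delta$, $h_I=\tau(e_IE)/\nu(I)$ and $\Sigma=\|e_IEe_{I'}\|_2^2$. For $f(E)=E$ the measure $\lambda_f$ is positive, and $\delta\le x'-x\le3\delta$ on $I\times I'$. So (8) gives

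$$
\delta\,\Sigma\le\tfrac u2\,\nu(I)\nu(I')\,(h_{I'}-h_I).
$$

Identity (7) with $Z=e_IEe_IEe_{I'}$ gives

$$
\nu(I')\,\tau(e_IEe_IE)=\tau(e_IE)\tau(e_{I'}E)+\nu(I)\Sigma-\tfrac2u\,\tau([X,E]Z).
$$

By Cauchy–Schwarz, $|\tau([X,E]Z)|\le3\delta\|E\|\Sigma$. Whenever $\nu(I)\nu(I')>0$, we conclude that

$$
\frac{\tau(e_IEe_IE)}{\nu(I)}\le h_Ih_{I'}+\Big(\frac{u\,\nu(I)}{2\delta}+3\|E\|\Big)(h_{I'}-h_I).
$$

Let $I$ shrink to a Lebesgue point $x$ of $\nu$ and $h\nu$ with $\nu(x)>0$. The right side tends to $h(x)^2$. The left side is at most $\|E\|^2$, so Fatou's lemma gives $\limsup\|\sum e_IEe_I\|_2^2\le\|h(X)\|_2^2$. Finally,

$$
\Big\|\sum e_IEe_I-h(X)\Big\|_2^2=\Big\|\sum e_IEe_I\Big\|_2^2-\|h(X)\|_2^2 .\qquad∎
$$

Write $Y_z=(z-E)^{-1}$, let $\phi_z$ be its conditional expectation, and define

$$
\Phi(z,s)=1-\tfrac u2\,\tau\big(Y_z(s-X)^{-1}\big).
$$

> **Proposition 1.** (a) $\tau(f(E)\psi(M))=0$ for odd $\psi$. Thus $\phi_z$ is a function of $x$.
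>
> (b) For a.e. $x<0$, the limit $\Phi_+(z,x)=\lim_{\eta\downarrow0}\Phi(z,x+i\eta)$ exists locally uniformly in $z\notin\operatorname{supp}\rho$, including $z=\infty$. If $\gamma(x)=0$, then $\Phi_+(\bar z,x)=\overline{\Phi_+(z,x)}$. If $\gamma(x)>0$, then
> $$\Phi_+(z,x)=\big(z-x+i\gamma(x)\big)\,\phi_z(x).\tag{9}$$

*Proof.* By Lemma 3, the integral of $\psi(t)$ against $\lambda_f$ over $\{x=x'\}$ equals $\tau(\psi\,h(X)f)$. Adding the off-diagonal part (8) gives, with an a.e. absolutely convergent integral,

$$
\phi_{Ef}(t)=h(x)\phi_f(t)+\frac u2\int\frac{\phi_f(t)-\phi_f(t')}{x-x'}\,\mu(dt').
$$

Starting from $\phi_1=1$, induction shows that $\phi_f$ is even for every polynomial $f$. This proves (a).

Next take $f=Y_z$, so that $Ef=zf-1$, and use (6):

$$
1-\frac u2\,\mathrm{p.v.}\!\int\frac{\phi_z(x')\,\nu(dx')}{x-x'}=(z-x)\,\phi_z(x)\qquad\nu\text{-a.e.}
$$

The Sokhotski–Plemelj formula now gives both identities of (b), for fixed $z$ and a.e. $x$.

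It remains to make the null set independent of $z$. Expand $\Phi-1=\sum_n(z-z_0)^nC_n(s)$, with $z_0$ at distance $d>0$ from $\operatorname{supp}\rho$. Each $C_n$ is the Stieltjes transform of a measure of total variation $O(d^{-n})$. By the weak $(1,1)$ maximal inequality, the set where $\sup_\eta|C_n(x+i\eta)|>(2/d)^n$ has measure $O(2^{-n})$. Apply Borel–Cantelli for countably many $z_0$. For a.e. $x$ the family $\Phi(\cdot,x+i\eta)$ is then locally bounded, also near $\infty$ by the maximum principle. Vitali's theorem concludes. ∎

### 3.3 A factorization

Let $\mathcal G(z,w)=\tau(Y_zMY_wM)$ and

$$
Q(z,w)=z+w-uW_\rho(z)-uW_\rho(w)+u^2\mathcal G(z,w).
$$

This function is holomorphic for $z,w\notin\operatorname{supp}\rho$.

> **Proposition 2.** If $s=(z+w)/2\notin\operatorname{supp}\nu$, then
> $$\boxed{Q(z,w)=(z+w)\,\Phi(z,s)\,\Phi(w,s).}\tag{10}$$

*Proof.* It suffices to treat large positive $z,w$. Let $T=(z+w+uM^2)^{-1}$, so that $\Phi(z,s)=1-u\tau(TY_z)$ and

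$$
\xi=MT^{-1}-(z-E)M-M(w-E).
$$

Apply (4) to $P=Y_wMTY_z$. The difference quotient of $t/(2s+ut^2)$ is

$$
\frac{2s-utt'}{(2s+ut^2)(2s+ut'^2)},
$$

and the term in $tt'$ drops out by Proposition 1(a). Therefore

$$
\tau(Y_zMT^{-1}Y_wTM)=\tau(M^2TY_z)+\tau(M^2TY_w)+2s\,\tau(TY_z)\tau(TY_w).
$$

The left side equals $\mathcal G(z,w)-2\tau([X,E]Z)$, where $Z=Y_w(TM)Y_zMY_w$. For this $Z$, the sum in (7) is

$$
\tau(Y_wTM)\tau(Y_zMY_w)-\tau(Y_w)\tau(TMY_zMY_w)+\tau(Y_wTMY_zM)\tau(Y_w)-\tau(Y_wTMY_z)\tau(MY_w).
$$

The middle terms cancel, and the outer ones vanish by Proposition 1(a). So the left side is $\mathcal G(z,w)$. Substituting $uM^2T=1-2sT$ gives (10). ∎

## 4. The large-$N$ limit as a free boundary problem

We prove Theorem 1 by showing that $D=\{x<0,\ |y|<\gamma(x)\}$, a set of area $\pi u$, is a droplet. Write $\mathbb H_\pm=\{\pm x>0\}$.

### 4.1 An equation for the boundary

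The function $q(z)=Q(z,\bar z)$ is real-valued and real analytic off the real axis. At infinity,

$$
q(z)=2x\,(1-u|z|^{-2})+O(|z|^{-2}).\tag{11}
$$

In particular its zero set is null. For $x>0$, (10) gives $q=2x|\Phi(z,x)|^2\ge0$. For $x<0$, put $w=\bar z+2i\eta$ in (10) and let $\eta\downarrow0$. For a.e. $x<0$ and all $y\ne0$, Proposition 1 gives

$$
q(z)=\begin{cases}2x\,(y^2-\gamma(x)^2)\,|\phi_z(x)|^2&\text{if }\gamma(x)>0,\\[2pt]2x\,|\Phi_+(z,x)|^2&\text{if }\gamma(x)=0.\end{cases}\tag{12}
$$

Up to null sets, therefore, $D=\mathbb H_-\cap\{q>0\}$, and $\mathbb H_-\setminus D$ is the open set $O=\{z\notin\mathbb R:q(z)<0\}$. By (11), $D$ has thin tails: up to a null set, $|x|=O(y^{-2})$ on $D$ as $|y|\to\infty$.

### 4.2 The quadrature identity

We first show that, for $K$ large and real $z\le-K$, we have $\Phi_+(z,x)>0$ at a.e. $x$ with $\gamma(x)=0$.

This is immediate for $x>0$ and for $x<x_0:=\min\operatorname{supp}\nu-1$. For $x_0\le x<0$, put $\chi(z)=Q(z,-z)$. By (10) and the mean value theorem,

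$$
2x\,\Phi_+(z,x)\,\Phi_+(2x-z,x)=\chi(z)+2x\,(1+O(z^{-2})).
$$

If $\chi\equiv0$, the right side does not vanish. Otherwise $\chi(iy)=q(iy)>0$ for some $y\neq0$, so (12) gives $\gamma>0$ a.e. on an interval $(-\varepsilon,0)$. Only $x\le-\varepsilon$ then matters, and the right side is again non-zero because $\chi(z)\to0$. Thus $\Phi_+(\cdot,x)$ is real and non-zero on $(-\infty,-K]$. It tends to $1$ at $-\infty$, so it is positive.

Fix $z\le-K$. Since $\phi_z<0$, the function $\Phi(z,\cdot)$ maps the upper half-plane to the lower one. By (9) and the preceding paragraph, its boundary argument is $-\arctan\frac{\gamma(x)}{x-z}$ a.e. Its logarithm has bounded imaginary part and vanishes at infinity, so it is determined by that argument:

$$
\ln\Phi(z,s)=\frac1\pi\int\arctan\frac{\gamma(x)}{x-z}\,\frac{dx}{s-x}=\frac1{2\pi}\int_D\frac{d^2\zeta}{(\zeta-z)(s-\operatorname{Re}\zeta)}.\tag{13}
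$$

The coefficient of $1/s$ gives

$$
C(z):=\frac1\pi\int_D\frac{d^2\zeta}{z-\zeta}=u\,W_\rho(z).\tag{14}
$$

This identity extends to $O$. From a point of $O$ with $y>0$, go vertically to a great height, then left, then down to $(-\infty,-K)$. By (12) and the thin tails, a neighbourhood of this path meets $D$ in a null set. Both sides of (14) are holomorphic there. The case $y<0$ follows by symmetry.

### 4.3 The obstacle problem

Put

$$
U(z)=\frac1{2\pi}\int\ln|z-\zeta|\,\big(1_D\,d^2\zeta-\pi u\,\rho(d\zeta)\big).
$$

The total mass is zero and the tails of $D$ are thin, so $U\to0$ at infinity. Moreover $4\partial_zU=C-uW_\rho$. In the upper half-plane consider the continuous function

$$
v=-2\partial_yU=\operatorname{Im}(C-uW_\rho).
$$

It vanishes on $\overline O$ and at infinity. Its lower limit on $\mathbb R$ is non-negative, because $C$ is continuous and real there and $\operatorname{Im}W_\rho<0$ above the axis. Outside $\overline O$ we have $1_D=1_{\mathbb H_-}$ a.e., so $\Delta v=-2\partial_y1_D=0$. The minimum principle gives $v\ge0$.

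It follows that $U(x+iy)=\frac12\int_{|y|}^\infty v(x+iy')\,dy'$ is non-negative and non-increasing in $|y|$. For a.e. $x<0$ it vanishes when $|y|>\gamma(x)$. Hence $D$ is a droplet, $\Omega$ has the stated form, and $g=\gamma$ a.e. on $x<0$. This proves (i) and formula (2).

By Lemma 1, $D$ is the same for all limit states. By (13) and Proposition 1(a), so are the moments $\tau(E^jM^l)$. For a word $P_1MEP_2$, equation (4) with $P=P_2P_1$ expresses its trace through $\tau(P_1EMP_2)$ and words with fewer letters $E$. By induction all moments are determined, which proves (ii).

### 4.4 The propagator

Define

$$
\mathcal E(z,w)=\exp\Big(-\frac1\pi\int_D\frac{d^2\zeta}{(\zeta-z)(\bar\zeta-w)}\Big),\qquad S_0(z)=2\min(x,0)-z,\qquad S=S_0+uW_\rho-C .
$$

The function $\mathcal E$ is symmetric in $z,w$. We have $S_0=\bar z$ on $\mathbb H_-$ and $S=\bar z$ on $O$. Furthermore,

$$
\bar\partial S_0=1_{\mathbb H_-},\qquad\bar\partial S=1_O+\pi u\rho,\qquad\bar\partial_z\ln\mathcal E=\frac{1_D}{\bar z-w}.
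$$

Away from $\operatorname{supp}\rho\cup\{\bar w,-w\}$ these functions of $z$ lie in $W^{1,3}_{\rm loc}$, so the product rule applies:

$$
\bar\partial_z\Big(\mathcal E\,\frac{w-S}{w-S_0}\Big)=\frac{\mathcal E\,1_O}{w-S_0}\Big(\frac{w-S}{w-\bar z}-1\Big)=0 .
$$

By Weyl's lemma the expression being differentiated is holomorphic there. We claim that

$$
Q(z,w)=(z+w)\,\mathcal E(z,w)\,\frac{(w-S(z))(z-S(w))}{(w-S_0(z))(z-S_0(w))}.\tag{15}
$$

For distinct real $z,w\le-K$, the fraction equals $1$ by (14). The claim then follows from (10) and (13), since

$$
\frac1{\zeta-z}+\frac1{\bar\zeta-w}=\frac{2(\operatorname{Re}\zeta-s)}{(\zeta-z)(\bar\zeta-w)}.
$$

Analytic continuation, first in $z$ and then in $w$, proves (15) for all $z,w\notin\operatorname{supp}\rho$ with $w\ne\bar z,-z$.

Next, integrate $\frac1{\pi(\zeta-z)(\bar\zeta-w)}$ along the line $\operatorname{Re}\zeta=x'$. The result is $2/(z+w-2x')$ if both points lie to its right, the opposite if both lie to its left, and $0$ otherwise. The exponential of the integral over the strip $c<x'<0$ is therefore

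$$
\frac{(z+w-2c)(z+w)}{(w-S_0(z))(z-S_0(w))}.
$$

On $\Omega\times\Omega$, equation (15) thus becomes

$$
Q(z,w)=G(z,w)\,(w-S(z))\,(z-S(w)).
$$

Let $\Gamma$ be the positive measure defined by $\iint f_1(p)f_2(p')\,d\Gamma=\tau(f_1(E)Mf_2(E)M)$. Its double Stieltjes transform is $\mathcal G$. On $\Omega$ we have $\bar\partial S=\pi u\rho$. Applying $\bar\partial_z\bar\partial_w$ in the sense of distributions gives $\Gamma=G\,\rho\otimes\rho$ on $\Omega\times\Omega$. The marginals of $\Gamma$ are at most $\|M\|^2\rho$, so by Lemma 1(c) it has no mass elsewhere. Together with (ii), this proves (iii). ∎

## 5. Phase structure

We now fix $\rho$ and $u$ and vary $m$. This only moves the edge $a=-m/2$ of the filled half-plane.

### 5.1 The free drop and the transition

Let $U'$ be the $\rho$-average of the potentials of the discs of radius $\sqrt u$. For large $a$, Lemma 1(a) gives $U\le U'$, so $D$ is also a droplet in the whole plane. We call $\Omega_*=\{U>0\}$ the *free drop*, and set

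$$
a_*=\sup_{\Omega_*}x,\qquad\boxed{m_*=-2a_*.}
$$

We say that $\rho$ is *submerged* if $\operatorname{supp}\rho\subset\Omega_*$. By Lemma 1(c), this holds at every $u>0$ for finitely many atoms, for uniform laws, and for continuous densities that are positive inside an interval and have square-root edges.

By Theorem 1 and the tail bound of Appendix A, the free energy $F(m)=-\lim N^{-2}\ln(Z_N(m)/Z_N(0))$ exists and is a primitive of $\frac12\tau(M^2)$. Let $\bar p$ be the mean of $\rho$. Let $F_0$ be the quadratic polynomial with $F_0'=-(m+2\bar p)/2u$ and $F_0(m_*)=F(m_*)$.

> **Theorem 2.** Let $u>0$.
>
> (i) For any compactly supported $\rho$, the density $\mu$ has a gap around $0$ if and only if $m<m_*$. For $m\le m_*$, the law of $m+uM^2$ is independent of $m$, and $F=F_0$.
>
> (ii) If $\rho$ is submerged, then for every $m$ the set $\{\mu>0\}$ is a finite union of intervals. The density is analytic on each, and vanishes exactly like a square root at every endpoint $t\ne0$.
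>
> (iii) If in addition $\Omega_*$ is connected, there are two cuts for $m<m_*$ and one for $m>m_*$. Let $r_*\in(0,\infty)$ be the radius of curvature of $\partial\Omega_*$ at $a_*$. As $m\downarrow m_*$,
> $$\boxed{\mu(0)\sim\frac1{2\pi}\sqrt{\frac{r_*}u}\,(m-m_*),\qquad F-F_0\sim\frac{r_*}{24u^2}\,(m-m_*)^3.}\tag{16}$$

*Proof of (i).* For $a\ge a_*$, the free drop is a droplet in $\{x\le a\}$. Its centroid is $\bar p$, because $\int x\,\Delta U=0$. The claims for $m\le m_*$ follow from (2).

Conversely, a gap means that $U$ vanishes on a strip $a-\varepsilon<x<a$. Then $U1_{\{x>a-\varepsilon\}}$ is a non-negative superharmonic function on the plane that tends to $0$, so it vanishes. Hence $U$ is the potential of the free drop, and $a_*<a$. ∎

### 5.2 The Riemann map

*Proof of (ii).* By monotonicity, $\operatorname{supp}\rho\subset\{U>0\}$. So $U$ is $C^1$ near its zero set, where $\nabla U=0$. By the maximum principle, each component of $\{U>0\}$ meets $\operatorname{supp}\rho$. There are thus finitely many components, and only one if the support is an interval.

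Let $B$ be a component of $\Omega$ with $\rho(B)>0$. By Theorem 1(i) it is symmetric and simply connected. Choose a conformal map $R:\mathbb H_+\to B$ that is real and increasing on $(0,\infty)$. Put $\varphi=R^{-1}$ and

$$
J(\zeta)=u\int_B\frac{\varphi'(p)\,\rho(dp)}{\zeta+\varphi(p)}.
$$

The singularities of $uW_\rho(R(\zeta))+J(-\zeta)$ cancel in $\mathbb H_+$. In the present coordinates $S=2\min(x,a)-z-4\partial_zU$, and $S-uW_\rho$ is holomorphic in $B$. Hence

$$
H_1(\zeta)=R(\zeta)+J(\zeta),\qquad H_2(\zeta)=S(R(\zeta))+J(-\zeta)
$$

are holomorphic in $\mathbb H_+$ and real on $(0,\infty)$. As $\zeta$ approaches $i\mathbb R\cup\{\infty\}$,

$$
H_1+H_2=2\min(\operatorname{Re}R,a)+2\operatorname{Re}J+o(1),\qquad\operatorname{Re}(H_1-H_2)=2(\operatorname{Re}R-a)_++o(1).
$$

The first relation forces $H_1+H_2$ to be a real constant $2b$. If $B$ is bounded, then $\operatorname{Re}R\le a$. If $B$ is unbounded, letting $\zeta\to+\infty$ gives $b=a$. Since $\operatorname{Re}J>0$ on $i\mathbb R$, we then have $\operatorname{Re}R<a$ near each point of $i\mathbb R$.

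In both cases $\operatorname{Re}(H_1-H_2)$ is a non-negative harmonic function vanishing on $i\mathbb R$. So $H_1-H_2=2\alpha\zeta$ with $\alpha\ge0$, and

$$
R(\zeta)=b+\alpha\zeta-J(\zeta).\tag{17}
$$

Here $\alpha>0$ exactly when $B$ is unbounded. That case has the form found in [4]. The boundary $R(i\omega)=x(\omega)+iy(\omega)$ is

$$
x(\omega)=b-u\int_B\frac{\varphi\varphi'\,d\rho}{\varphi^2+\omega^2},\qquad y(\omega)=\omega\Big(\alpha+u\int_B\frac{\varphi'\,d\rho}{\varphi^2+\omega^2}\Big).
$$

We have $dx/d(\omega^2)>0$ and $y'(0)>0$. So $R'\ne0$ on $i\mathbb R$, and $g(x(\omega))=y(\omega)$ is analytic for $\omega>0$, with a square-root edge at $\omega=0$. At infinity,

$$
x=b-A_1\omega^{-2}+\cdots,\qquad y=\alpha\omega+A_0\omega^{-1}+\cdots,\qquad A_j=u\int_B\varphi^j\varphi'\,d\rho>0 .
$$

If $\alpha=0$, this is a square-root edge with radius of curvature $A_0^2/2A_1$. If $\alpha>0$, then $t$ and $1/\omega$ are equivalent analytic coordinates, and (2) is analytic at $t=0$ with

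$$
\pi^2\mu(0)^2=2\alpha^2A_1/u .\tag{18}
$$

This proves (ii). ∎

### 5.3 The point of contact

*Proof of (iii).* The number of cuts follows from Section 5.2, since $\Omega$ is connected for $a<a_*$. Let $R_a$ be its map and $R_*$ that of $\Omega_*$, normalized by $R_a(1)=R_*(1)$. Put $\delta=a_*-a$.

As $\delta\downarrow0$ the domains decrease. All droplets have area $\pi u$, so the area of $D\setminus\Omega_*$ tends to $0$. The analytic curve $\partial\Omega_*$ touches the line $x=a_*$ at only one point. The interior of the intersection of the domains is therefore the disjoint union of $\Omega_*$ and $\{x>a_*\}$. By Carathéodory's kernel theorem, $R_a\to R_*$ and $\varphi_a\to\varphi_*$ locally uniformly.

Choose a closed disc $\mathcal K\subset\mathbb H_+$ containing $\varphi_*(\operatorname{supp}\rho)$ in its interior, and let $\eta=\sup_{\mathcal K}|R_a-R_*|>0$. Then $\varphi_a-\varphi_*=O(\eta)$ near $\operatorname{supp}\rho$. Hence $J_a-J_*=O(\eta/(1+|\zeta|))$ outside $-\mathcal K$, and (17) gives $\alpha,\delta=O(\eta)$. Along a subsequence, $\alpha/\eta\to\dot\alpha$, $\delta/\eta\to\dot\delta$ and

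$$
\frac{R_a-R_*}\eta\to\dot R=\dot\alpha\zeta-\dot\delta+O(1/\zeta)
$$

locally uniformly outside $-\mathcal K$. Here $\dot R\not\equiv0$ and $\dot R(1)=0$.

The functions $\Theta_a(\zeta)=R_a(-\zeta)-uW_\rho(R_a(\zeta))$ extend holomorphically to $\mathbb H_+$. By the maximum principle, so does $\dot\Theta=\lim(\Theta_a-\Theta_*)/\eta$. Now

$$
R_*'\dot\Theta-\dot R\,\Theta_*'=\dot R(-\zeta)R_*'(\zeta)+\dot R(\zeta)R_*'(-\zeta).
$$

The right side is even and holomorphic outside $\pm\mathcal K$, and the left side continues it across $\mathcal K$. It is therefore entire. It tends to $0$ at infinity, so it vanishes.

Since $R_*'\ne0$ on the closed half-plane, $\dot R/R_*'$ extends to an odd entire function. This function is $O(\zeta^3)$ and vanishes at $1$, so

$$
\dot R=c_0(\zeta^3-\zeta)R_*',\qquad c_0\ne0.
$$

Inserting $R_*'=A_0\zeta^{-2}-2A_1\zeta^{-3}+\cdots$, with the constants of $\Omega_*$, gives $\dot\alpha/\dot\delta=A_0/2A_1$. This ratio does not depend on the subsequence. By (18),

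$$
\pi^2\mu(0)^2\sim\frac{A_0^2}{2A_1}\,\frac{\delta^2}u=\frac{r_*(m-m_*)^2}{4u}.
$$

Finally, letting $s\downarrow0$ in (5) and restoring $m$ gives the sum rule

$$
m+2\bar p+u\,\tau(M^2)=\pi^2\mu(0)^2 .
$$

So $F-F_0$ is a primitive of $\pi^2\mu(0)^2/2u$, which gives (16). ∎

> **Example (Wigner background).** Let $\rho$ be the semicircle law on $[0,\Lambda]$, the test distribution used in [1]. Outside the ellipse of area $\pi u$ with foci $0$ and $\Lambda$, the Cauchy transform of that ellipse is classically $uW_\rho$. The argument of Section 4.3 shows that the ellipse is the free drop. With $\ell$ its major semi-axis,
> $$\ell^2=\frac{\Lambda^2}8+\sqrt{\frac{\Lambda^4}{64}+u^2},\qquad m_*=-\Lambda-2\ell,\qquad F-F_0\sim\frac{(m-m_*)^3}{24\,\ell^3}.$$
> Throughout the two-cut phase, $M^2$ is exactly semicircular.

> **Example (equidistant background).** For the uniform law on $[0,\Lambda]$, equation (17) reads $R_*=a_*-\frac u\Lambda\ln\frac{\zeta+\varphi(\Lambda)}{\zeta+\varphi(0)}$. The conditions $R_*(\varphi(0))=0$ and $R_*(\varphi(\Lambda))=\Lambda$ give
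> $$a_*=\Lambda+\frac u\Lambda\ln\Big(1+\sqrt{1-e^{-\Lambda^2/u}}\Big).$$
> With $\Lambda=16g_r$, $u=4g_4$ and $a=g_2$, this is the line found by a different method in [7, Eq. (1.4)].

## 6. Conclusion and outlook

For positive quartic coupling, the planar theory on a frozen background is determined by one obstacle problem. The eigenvalue density, the propagator and the sharp cut-off flow are all read from its solution. For a submerged background, the central gap closes through a contact that lies beyond the *ultraviolet* edge. An expansion around the infrared edge alone therefore lacks the data that locate this transition.

Several questions are not settled here.

1. **Negative coupling.** Formally, $u<0$ corresponds to suction, which can produce cusps. It is natural to expect these to describe pure gravity, but our proofs require $u>0$.
2. **Higher interactions.** Sextic and higher terms may correspond to a cell of variable thickness. The factorization (10) is specific to the quartic case.
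3. **Backgrounds that are not submerged.** Theorems 1 and 2(i) still apply, but we have not determined the order of the transition.
4. **Other regulators.** We have not treated the regulator of [1], or the effective action at non-zero classical field.

## Appendix A. Finite-$N$ estimates

We prove Lemma 2. Let $L=\sup_N\|E_N\|$. The eigenvalues of $M$ have density proportional to

$$
\prod_{i<j}(t_i-t_j)^2\;e^{-\frac{Nu}4\sum t_i^4}\;\mathcal I(t_1^2,\dots,t_N^2),\qquad\mathcal I(b)=\int_{U(N)}e^{-N\operatorname{Tr}E_N\mathbf U\operatorname{diag}(b)\mathbf U^\dagger}d\mathbf U,
$$

and $|\partial_{b_i}\ln\mathcal I|\le NL$.

**Boundedness.** Jensen's inequality gives $\int_{-1}^1\prod_{j\ge2}(t-t_j)^2dt\ge e^{-2N}$. Conditionally on the other eigenvalues, the probability that $|t_1|$ is the largest modulus and exceeds $K\ge1$ is therefore at most

$$
e^{N(2+u/4+L)}\int_{|t|>K}(2|t|)^{2N}e^{-N(ut^4/4-Lt^2)}\,dt .
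$$

Hence $\mathbb P(\|M\|>K)\le e^{-NK}$ for $K\ge K_0(u,L)$. Borel–Cantelli, diagonal extraction and the GNS construction provide the limits.

**Schwinger–Dyson equations.** This step is standard; compare [15]. Let $\varepsilon_P$ be the difference of the two sides of (4), with $\tau$ replaced by $N^{-1}\operatorname{Tr}$. Integration by parts gives

$$
N^2\,\mathbb E|\varepsilon_P|^2=\mathbb E\sum_{i,j}P_{ij}\,\frac{\partial\overline{\varepsilon_P}}{\partial M_{ij}}.
$$

The sum is a fixed polynomial in normalized traces, so its expectation is bounded. Thus $\sum_N\mathbb E|\varepsilon_P|^2<\infty$, and $\varepsilon_P\to0$ almost surely.

**Evenness.** We compare with alternating signs, in the spirit of Hubbard's argument for convex repulsions [16]. Given $s_i=|t_i|$, the signs $\epsilon_i$ have weight

$$
\exp\Big(-\sum_{i<j}\epsilon_i\epsilon_j\ln\frac{s_i+s_j}{|s_i-s_j|}\Big).
$$

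On the set of intervals $I=[a,b]\subset(0,\infty)$, introduce the measure $dI=\big((b-a)^{-2}+(b+a)^{-2}\big)\,da\,db$. Then

$$
\ln\frac{s+s'}{|s-s'|}=\int1_I(s)\,1_I(s')\,dI .
$$

Let $n_I=\sum_{s_i\in I}\epsilon_i$. The configuration that alternates along the ordered $s_i$ minimizes every $n_I^2$ simultaneously, with value $0$ or $1$. So any configuration has conditional probability at most $\exp\big(-\frac12\int(n_I^2-1)_+\,dI\big)$.

There are $2^N$ configurations. The integral therefore exceeds $2N$ with probability at most $(2/e)^N$. By Borel–Cantelli and Fatou's lemma, almost surely every limit satisfies $\int(\mu(I)-\mu(-I))^2\,dI=0$. Hence $\mu$ is even. ∎
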